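# The Absolute Value in a Modified PRP Method Costs One Bit of Line Search Accuracy per Iteration on Worst-Case Quadratics

Claude

*Autonomous unpublished manuscript*

**Abstract.** The MPRP and VPRP conjugate gradient methods replace $g_k^Tg_{k-1}$ in the PRP parameter by its absolute value. We show that on strictly convex quadratics this makes a negative inner product double, after normalization, at every step of a run of exact line searches without restart. For the VPRP method, and for the MPRP method with threshold $m=0$, we determine the worst-case cost. Let the condition number $\kappa$ be large, let the target relative error $\eta$ be at most a high power of $1/\kappa$, and let $N=\frac14\sqrt\kappa\ln(1/\eta)$. With strong Wolfe tolerance $2^{-(1+\varepsilon)N}$, every run reaches the target within $(1+\varepsilon)N$ iterations. With tolerance $2^{-(1-\varepsilon)N}$, some run needs $\Omega(\varepsilon\kappa\ln(1/\eta))$ iterations, although all its line searches except the first are exact.

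## 1. Introduction

Nonlinear conjugate gradient methods are attractive because they store only a few vectors and, near a minimizer, are expected to inherit the speed of the linear method. They address the problem
$$\min_{x\in R^n}f(x),\tag{1.1}$$
where $f$ is smooth. With $g_k=\nabla f(x_k)$, the iteration is
$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_k=-g_k+\beta_kd_{k-1}.\tag{1.2}$$
The stepsize is usually required to satisfy the strong Wolfe conditions
$$f(x_{k+1})\le f(x_k)+\delta\alpha_kg_k^Td_k,\qquad |g_{k+1}^Td_k|\le-\sigma g_k^Td_k,\qquad 0<\delta<\sigma<1.\tag{1.3}$$

Write
$$\gamma_k=\|g_k\|^2,\qquad u_k=g_k^Tg_{k-1},\qquad \ell_k=g_k^Td_{k-1}.$$
The Fletcher–Reeves (FR) and Polak–Ribière–Polyak (PRP) parameters are $\gamma_k/\gamma_{k-1}$ and $(\gamma_k-u_k)/\gamma_{k-1}$; see the survey [1]. To obtain descent under any line search, Yu, Zhao and Wei [2] introduced
$$\beta_k^{\rm VPRP}=\frac{\max\{0,\gamma_k-|u_k|\}}{\gamma_{k-1}+\nu|\ell_k|},\qquad\nu>1.\tag{1.4}$$
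Liu, Zou and Song [3] proposed
$$\beta_k^{\rm MPRP}=\begin{cases}\dfrac{\gamma_k-|u_k|}{\gamma_{k-1}+\max\{0,\ell_k\}},&m\gamma_k\le|u_k|\le\gamma_k,\\[2mm]0,&\text{otherwise},\end{cases}\tag{1.5}$$
with $0<m<1$. Both papers prove global convergence under the Wolfe line search. We also allow $m=0$.

The test in (1.5) is the reverse of Powell's restart test [4]: the old direction is kept only when consecutive gradients are *not* nearly orthogonal. Thus the MPRP method depends on a loss of orthogonality. This suggests a question. *Can the absolute value sustain that loss by itself once the line search errors have stopped, and what does this do to the rate of convergence?*

For the classical formulas much is known. Hestenes and Stiefel [5, Section 8] derived a propagation formula for $u_k$ in the linear method. Crowder and Wolfe [6] and Powell [7] showed that a wrong initial direction can replace finite termination by linear convergence. The results of Paige [8] and Greenbaum [9], reviewed in [10], show that the Chebyshev rate survives small perturbations as long as consecutive gradients stay nearly orthogonal. Das Gupta et al. [11] gave worst-case bounds and examples for FR and PRP with exact line search on general strongly convex functions. We know of no earlier result showing that a descent safeguard makes exponentially accurate line searches necessary on quadratics.

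Our answer concerns strictly convex quadratics in exact arithmetic, and it has three parts.

* After one overshoot followed by exact searches, a normalized form of $u_k$ doubles at every step from the third on, until a restart occurs (Theorem 2.2).
* If $m>1/2$, the MPRP method becomes steepest descent within $O_m(1+\log\kappa)$ exact steps. If $m\le1/2$, the recurrence has an orbit, with a nonstandard initial direction, that passes the test forever (Theorem 2.3 and Example 2.4).
* For VPRP, and for MPRP with $m=0$, one error of size at most $2^{-K}$ can limit the Chebyshev rate to about $K$ iterations, when $\kappa$ and $K$ are large. Afterwards the error in $f$ decreases only by a factor of about $1-12/\kappa$ per step (Theorem 4.4). At high accuracy this exchange rate of one bit per iteration is asymptotically exact (Theorem 4.5).

By comparison, $O(\log(\kappa/\eta))$ bits suffice for FR and PRP.

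Section 2 establishes the doubling property. Section 3 proves the upper bound, and Section 4 constructs the slow runs. Section 5 concludes.

## 2. The Doubling Property

**Assumption Q.** $f(x)=\frac12x^TAx$, where $A$ is symmetric with spectrum in $[\mu,1]$ and $\mu=1/\kappa$.

Put $F_k=2f(x_k)=g_k^TA^{-1}g_k$ and $q=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. The gradients satisfy
$$g_{k+1}=g_k+\alpha_kAd_k,\qquad d_k=-g_k+\beta_kd_{k-1}.\tag{2.1}$$
We set $\beta_0=\ell_0=0$ and define
$$D_k=\ell_k-\beta_{k-1}\ell_{k-1},\qquad B_k=\beta_1\cdots\beta_k,\qquad \omega_k=-\frac{u_k}{\alpha_{k-1}B_{k-1}}\quad(B_{k-1}>0),$$
with $B_0=1$.

**Lemma 2.1.** *For arbitrary coefficients $\alpha_k>0$ and $\beta_k\ge0$ in (2.1), and all $k\ge1$,*
$$\frac{u_{k+1}+D_{k+1}}{\alpha_k}=\frac{\beta_k}{\alpha_{k-1}}\bigl(u_k-\gamma_k+\beta_k\gamma_{k-1}+\beta_kD_k\bigr).\tag{2.2}$$

*Proof.* We have $\alpha_{k-1}d_{k-1}^TAd_{k-1}=\ell_k-g_{k-1}^Td_{k-1}=\gamma_{k-1}+D_k$. Hence
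$$\alpha_{k-1}d_k^TAd_{k-1}=u_k-\gamma_k+\beta_k(\gamma_{k-1}+D_k).$$
Moreover, $u_{k+1}=g_{k+1}^T(\beta_kd_{k-1}-d_k)=\beta_k\alpha_kd_k^TAd_{k-1}-D_{k+1}$. Together these give (2.2). □

**Theorem 2.2.** *Suppose that Assumption Q holds and $\beta_k$ is given by (1.4) or (1.5).*

*(a) If $\ell_{k-1}=\ell_k=\ell_{k+1}=0$, then*
$$\frac{u_{k+1}}{\alpha_k}=\beta_k\frac{u_k-|u_k|}{\alpha_{k-1}}.\tag{2.3}$$

*(b) Suppose that the first step overshoots, that is, $\ell_1>0$, and that all later searches are exact. If $k\ge2$ and $\beta_1,\dots,\beta_k>0$, then $\omega_{k+1}=2^{k-2}\omega_3>0$.*

*Proof.* If $\beta_k=0$, both sides of (2.3) vanish by (2.2). Otherwise $\beta_k\gamma_{k-1}=\gamma_k-|u_k|$, and (2.2) reduces to (2.3).

In (b), $D_2=-\beta_1\ell_1<0$ and $D_3=0$. Therefore
$$u_3/\alpha_2=(\beta_2/\alpha_1)(u_2-|u_2|+\beta_2D_2)<0.$$
Now apply (2.3) repeatedly. □

For FR the numerator $u_k-|u_k|$ in (2.3) becomes $u_k$, which is the formula of [5]. For PRP it becomes $0$. Thus a positive $\omega_k$ is multiplied by $0$ under PRP, by $1$ under FR, and by $2$ under (1.4) and (1.5).

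**Theorem 2.3.** *Suppose that Assumption Q holds, $\beta_k$ is given by (1.5) with $m>0$, and the searches at all steps $k\ge k_0$ are exact.*

*(a) If $d_k=-g_k$ for some $k\ge k_0$, then all later directions are steepest descent directions.*

*(b) If $m>1/2$, then for any initial descent direction, $\beta_k=0$ whenever*
$$k>k_0+2+\frac{\ln\kappa}{\ln\bigl(2m^2/(1-m)\bigr)}.$$

*Proof.* In (a), exactness gives $u_{k+1}=0$, so $\beta_{k+1}=0$. The claim follows by induction.

For (b), let $j\ge k_0+2$ and $\beta_j,\beta_{j+1}>0$. Since $g_{j+1}\perp d_j$ and $\|d_j\|^2=\gamma_j+\beta_j^2\|d_{j-1}\|^2$,
$$u_{j+1}^2\le\gamma_{j+1}\Bigl(\gamma_j-\frac{\gamma_j^2}{\|d_j\|^2}\Bigr)=\gamma_{j+1}\gamma_j\beta_j^2\frac{\|d_{j-1}\|^2}{\|d_j\|^2}.$$
The test gives $|u_{j+1}|\ge m\gamma_{j+1}>0$, and then (2.3) gives $|u_{j+1}|\ge2m\beta_j\gamma_j\alpha_j/\alpha_{j-1}$. Hence
$$2m^2\alpha_j\|d_j\|^2\le\beta_j\alpha_{j-1}\|d_{j-1}\|^2.$$

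Let $R_j=d_j^TAd_j/\|d_j\|^2\in[\mu,1]$. Since $\alpha_j\|d_j\|^2=\gamma_j/R_j$ and $\beta_j\le(1-m)\gamma_j/\gamma_{j-1}$, we obtain $R_j\ge2m^2R_{j-1}/(1-m)$. If $\beta_k>0$, then by (a) this holds for all $k_0+2\le j<k$, which proves (b). □

In particular, MPRP with $m>0$ and exact searches throughout is steepest descent. So no choice of $\sigma$ guarantees acceleration when $m>0$.

**Example 2.4.** Let $A^{\rm P}=\operatorname{diag}(\mu,1)$, and define $\rho\in(0,1)$, $\alpha_*$ and $\beta_*$ by
$$\mu=\frac{(1-\rho)(2-\rho)}{(1+\rho)(2+\rho)},\qquad\alpha_*=\frac{(1+\rho)(2+\rho)}2,\qquad\beta_*=\frac{\rho^2}2.\tag{2.4}$$
Then $\rho=1-6/\kappa+O(\kappa^{-2})$. The vectors
$$g_k=\rho^k\bigl(\sqrt{2-\rho},\,(-1)^k\sqrt{2+\rho}\bigr),\qquad d_k=-2\rho^k\Bigl(\frac1{\sqrt{2-\rho}},\,\frac{(-1)^k}{\sqrt{2+\rho}}\Bigr)$$
satisfy (2.1) with coefficients $\alpha_*,\beta_*$. They also satisfy $\ell_k=0$ and $u_k=-\gamma_k/2$. They therefore form an orbit of (1.4), and of (1.5) for every $m\le1/2$, with exact searches and no restart. Hence the constant $1/2$ in Theorem 2.3(b) cannot be lowered.

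This orbit has $d_0\ne-g_0$. Section 4 shows that a standard start can be steered toward it by one tiny error.

## 3. Convergence Rate under an Accurate Line Search

From now on, *the modified method* means either VPRP with a fixed $\nu$, or MPRP with $m=0$, for which we put $\nu=1$. The constants $c,C>0$ and the implied constants depend only on $\nu$.

When all coefficients are positive, put $a_0=0$, $b_0=1/\alpha_0$, and
$$v_k=\frac{g_k}{\sqrt{B_k}},\qquad a_k=\frac{\sqrt{\beta_k}}{\alpha_{k-1}},\qquad b_k=\frac1{\alpha_k}+\frac{\beta_k}{\alpha_{k-1}}.$$
Eliminating $d_k$ from (2.1) gives
$$Av_k=b_kv_k-a_kv_{k-1}-a_{k+1}v_{k+1}.\tag{3.1}$$
Let $J_n$ be the symmetric tridiagonal matrix with diagonal $b_0,\dots,b_{n-1}$ and off-diagonal $-a_1,\dots,-a_{n-1}$. We denote the coordinate vectors by $e_0,\dots,e_{n-1}$.

The next lemma is a version of Paige's eigenvalue inclusion theorem [8]. We give a short proof in the form we need.

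**Lemma 3.1.** *Let $R\ge\max\{100,n\}$ and $R^{-1}I\preceq S\preceq RI$. Suppose that $v_0,\dots,v_n$ satisfy (3.1) for $k<n$ with $S$ in place of $A$, where $a_0=0$, $0<a_{k+1}\le R$ and $|b_k|\le R$. Suppose also that all the numbers $|\|v_k\|^2-1|$ and $|v_k^Tv_{k-1}|$ are at most $\epsilon=R^{-9}$. Then $J_n$ is positive definite.*

*Proof.* Put $\pi_0=b_0$ and $p_0=v_0$. While $\pi_{k-1}>0$, define
$$l_k=a_k/\pi_{k-1},\qquad\pi_k=b_k-l_ka_k,\qquad p_k=v_k+l_kp_{k-1}.$$
The $\pi_k$ are the pivots of $J_n$, and $Sp_k=\pi_kv_k-a_{k+1}v_{k+1}$. Set $E_k=p_k^TSp_k$, $y_k=p_k^Tv_k$ and $z_k=v_k^TS^{-1}v_k$. Expansion gives
$$\begin{gathered}
y_k=y_{k-1}+\|v_k\|^2-\frac{E_{k-1}}{\pi_{k-1}},\qquad
l_k^2z_k=z_{k-1}-\frac{2y_{k-1}-E_{k-1}/\pi_{k-1}}{\pi_{k-1}},\\
\bigl|E_k-\pi_k-l_k^2(E_{k-1}-\pi_{k-1})\bigr|\le(5+2l_k)R\epsilon,
\end{gathered}\tag{3.2}$$
and $|E_0-\pi_0|\le2R\epsilon$.

Let $k<n$, and assume that $\pi_j>0$ and $|E_j/\pi_j-1|\le R^{-2}$ for $j<k$. The first relation in (3.2) gives $|y_j-1|\le0.1$ for $j\le k$. The second gives $l_j^2z_j\le z_{j-1}$, so every product of consecutive $l_j^2$ with $j\le k$ is at most $2R^2$. The third then gives
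$$|E_k-\pi_k|\le(k+1)\cdot2R^2\cdot5R^2\epsilon\le10R^{-4}.$$
By the Cauchy–Schwarz inequality, $E_k\ge y_k^2/z_k\ge1/(2R)$. Hence $\pi_k\ge1/(3R)$ and $|E_k/\pi_k-1|\le R^{-2}$, which completes the induction. □

**Theorem 3.2.** *There is a constant $C$ with the following property. Suppose that Assumption Q holds, $\kappa\ge C$ and $0<\eta<1$. Put*
$$n=1+\Bigl\lceil\tfrac14\sqrt{\kappa+2}\,\ln(16\kappa^2/\eta)\Bigr\rceil .$$
*If $\sigma\le2^{-n}(\eta/\kappa)^C$, then every run of the modified method satisfying (1.3) has $F_k\le\eta F_0$ for some $k\le n$. For FR and PRP, the condition $\sigma\le(\eta/\kappa)^C$ suffices.*

*Proof.* Scale so that $\gamma_0=1$, and let $M=\kappa/\eta$. Then $n\le M$. Suppose that the conclusion fails. Since $F_k$ decreases, $M^{-1}\le\gamma_k\le M$ for $k\le n$.

Let $\epsilon=M^{-C_1}$, with $C_1$ large. We show by induction that $|u_j|,|\ell_j|\le\epsilon$ for $1\le j\le n$. If this holds for $j\le k$, then for these $j$,
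$$\beta_j=\frac{\gamma_j}{\gamma_{j-1}}(1+O(M\epsilon)),\quad B_j=\gamma_j(1+O(M^2\epsilon)),\quad -g_j^Td_j=\gamma_j(1+O(M\epsilon)).\tag{3.3}$$
Thus $d_j$ is a descent direction and $|\ell_{j+1}|\le2M\sigma$. We also have
$$d_j=-\sum_{i\le j}\frac{B_j}{B_i}g_i,\qquad\alpha_j=\frac{\ell_{j+1}-g_j^Td_j}{d_j^TAd_j}.$$
So $\|d_j\|$ and $\alpha_j$ lie between $M^{-O(1)}$ and $M^{O(1)}$, with exponents independent of $C_1$.

The formula for $\beta_j$ gives $\beta_j\gamma_{j-1}-\gamma_j=-|u_j|+O(\beta_j|\ell_j|)$. Dividing (2.2) by $B_j$, we obtain
$$|\omega_{j+1}|\le2|\omega_j|+\sigma M^{O(1)},\qquad|\omega_1|\le\sigma M^{O(1)}.\tag{3.4}$$
For $k<n$ this yields $|u_{k+1}|\le2^n\sigma M^{O(1)}\le\epsilon$ when $C$ is large, which completes the induction. For FR and PRP the factor $2$ in (3.4) becomes $1$ and $0$, so $2^n$ may be replaced by $n$.

Apply Lemma 3.1 to $S=A-(\mu-\mu^2)I$ with the vectors $v_k$, and to $S=(1+\mu^2)I-A$ with the vectors $(-1)^kv_k$. We can take $R=M^{O(1)}$, and (3.3) gives the remaining hypotheses once $C_1$ is large. It follows that $J_n$ has spectrum in $[\mu-\mu^2,1+\mu^2]$, so its condition number is at most $\kappa+2$.

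The recurrence (2.1) with matrix $J_n$ and initial vector $e_0$ produces $\sqrt{B_k}\,e_k$ for $k<n$. These vectors are mutually orthogonal, so they are the residuals of the linear conjugate gradient method for $J_n$. That method reduces the energy norm of the error by a factor of at most $2e^{-2k/\sqrt{\kappa+2}}$ in $k$ steps, by the Chebyshev bound (see [10]). Hence $B_k\le4(\kappa+2)e^{-4k/\sqrt{\kappa+2}}$, and
$$F_{n-1}/F_0\le\kappa\gamma_{n-1}\le2\kappa B_{n-1}\le\eta.$$
This is a contradiction. □

The statement for FR and PRP is in the spirit of [8, 9] and is included only for comparison.

## 4. Slow Convergence after One Inexact Line Search

We construct a run whose coefficients follow the Chebyshev iteration for about $K$ steps and then approach those of Example 2.4. The Hessian is the direct sum of a tridiagonal block and $A^{\rm P}$. The first block carries most of the gradient initially, and the second takes over later. Throughout this section, $\kappa$ and $K$ exceed large constants.

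Write $H_k=\|v_k\|^2$ and $G_k=v_k^Tv_{k-1}$, so that $\omega_k=-a_kG_k$. Define $\iota_1=1+\nu\beta_1$, $\iota_k=1$ for $k\ge2$, and
$$\chi_1=1,\quad\chi_2=2+(\nu-1)\beta_1-\frac{\alpha_0}{\alpha_1},\quad\chi_3=2\chi_2+\beta_2\frac{\alpha_0}{\alpha_1},\quad\chi_{k+1}=2\chi_k\ \ (k\ge3).$$
If $\alpha_0\le\alpha_1$, then $\chi_k$ is nondecreasing and $\chi_k\ge2^{k-2}$.

**Lemma 4.1.** *Let (2.1) hold with $d_0=-g_0$, positive coefficients and $\alpha_0\le\alpha_1$. Suppose that $G_1<0$ and that, for all $k\ge1$,*
$$H_{k-1}=H_k+\iota_kG_k/\sqrt{\beta_k},\qquad a_kG_k=\chi_ka_1G_1.\tag{4.1}$$
*Then the sequence is a run of the modified method with $\ell_1>0$ and $\ell_k=0$ for $k\ge2$.*

*Proof.* All $u_k$ are negative, and $\ell_1=-u_1>0$. The first equation in (4.1) says that
$$\beta_1(\gamma_0+\nu\ell_1)=\gamma_1-|u_1|,\qquad\beta_k\gamma_{k-1}=\gamma_k-|u_k|\quad(k\ge2).\tag{4.2}$$
Dividing (2.2) by $B_k$ gives
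$$\frac{D_2}{\alpha_1\beta_1}=\omega_2-\bigl(2+(\nu-1)\beta_1\bigr)\omega_1,\qquad
\frac{D_{k+1}}{\alpha_kB_k}=\omega_{k+1}-2\omega_k+\frac{\beta_kD_k}{\alpha_{k-1}B_{k-1}}\quad(k\ge2).$$
Substituting $\omega_k=\chi_k\omega_1$ yields $D_2=-\beta_1\ell_1$ and $D_k=0$ for $k\ge3$. Hence $\ell_k=0$ for $k\ge2$, and (4.2) is the required formula for $\beta_k$. □

The equations (4.1) are additive over orthogonal blocks. This allows us to treat the tridiagonal block as a forcing term for the planar one.

A planar *state* is $\xi=(y,z,w,p,\beta)$. It represents the current gradient, the previous direction, the previous stepsize and the previous gradient as
$$g=(1,y),\qquad d^-=(-p,w),\qquad\alpha(\xi)=\frac{y+z}{w},\qquad g^-=\bigl(1+\mu\alpha(\xi)p,\,-z\bigr).$$
The last coordinate records the previous parameter. Given a forcing $\varphi\in R^2$, define
$$\begin{gathered}
\beta^+=\frac{\|g\|^2+g^Tg^-+\varphi^{(1)}}{\|g^-\|^2},\qquad d=-g+\beta^+d^-,\\
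\frac{\|g\|^2}{\alpha^+}=-g^TA^{\rm P}d+\frac{2\beta^+g^Tg^-}{\alpha(\xi)}+\varphi^{(2)},\qquad g^+=g+\alpha^+A^{\rm P}d.
\end{gathered}\tag{4.3}$$
Write $g^+=X(1,-y^+)$, $d=-X(p^+,w^+)$ and $y=Xz^+$, and put
$$\Phi(\xi,\varphi)=(y^+,z^+,w^+,p^+,\beta^+).$$
This is the next state after rescaling and reflection of the second coordinate. It satisfies $\alpha(\Phi(\xi,\varphi))=\alpha^+$ and $1/X=1+\mu\alpha^+p^+$. Example 2.4 gives a fixed point $\xi_*$ of $\Phi(\cdot,0)$. Let $L$ be the Jacobian of $\Phi(\cdot,0)$ at $\xi_*$.

**Lemma 4.2.** *For small $\mu$, the matrix $L$ has no eigenvalue on the unit circle. Let $\Pi_s,\Pi_u$ be its stable and unstable projections. Put $\mathcal G_i=L^i\Pi_s$ for $i\ge0$, and $\mathcal G_i=-L^i\Pi_u$ for $i<0$, the inverse being taken on the unstable subspace. Then $\|\mathcal G_i\|\le C(3/4)^{|i|}$, uniformly in $\mu$.*

*Proof.* Both $\Phi$ and $\xi_*$ are smooth in $\mu$ up to $\mu=0$. At $\mu=0$ we have $\xi_*=(\sqrt3,\sqrt3,2/\sqrt3,2,1/2)$, and the unforced map is
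$$\begin{gathered}
\beta^+=\frac{2+y^2-yz}{1+z^2},\qquad w^+=y-\beta^+w,\qquad p^+=1+\beta^+p,\qquad z^+=y,\\
\frac{1+y^2}{\alpha^+}=yw^++\frac{2\beta^+w(1-yz)}{y+z},\qquad y^+=\alpha^+w^+-y.
\end{gathered}$$
The Jacobian is block triangular. The coordinates $p$ and $\beta$ contribute the eigenvalues $1/2$ and $0$. In the variables $(\ln y,\ln z,\ln w)$, the remaining block is
$$\begin{pmatrix}3/4&-7/2&3/2\\1&0&0\\3/4&3/2&-1/2\end{pmatrix},$$
with characteristic polynomial $(\zeta^2+2)(\zeta-1/4)$. So for small $\mu$ no eigenvalue lies in the annulus $3/4\le|\zeta|\le4/3$. Integrating the resolvent over its boundary circles gives the bound. □

We now define the coefficients. On an eigenvector with eigenvalue $\lambda$, write $g_k=P_k(\lambda)g_0$ and $d_k=-Q_k(\lambda)g_k$. Then (2.1) becomes
$$\frac{P_k}{P_{k-1}}=1-\alpha_{k-1}\lambda Q_{k-1},\qquad\frac{\beta_k}{Q_k-1}+\alpha_{k-1}\lambda=\frac1{Q_{k-1}}.\tag{4.4}$$
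Let $T_k$ be the Chebyshev polynomial, let $\lambda_0=(1+\mu)/(1-\mu)$, and put $\varsigma_k=T_k(\lambda_0)/T_{k+1}(\lambda_0)$. Take any states $\xi_k$, $k\ge K$, for which $\Delta=\sum_{k\ge K}\|\xi_k-\xi_*\|$ is small. Denote their first four coordinates by $y_k,z_k,w_k,p_k$.

(i) Choose $\alpha_0,\dots,\alpha_{K-4}$ and $\beta_1,\dots,\beta_{K-3}$ by
$$\alpha_0=\frac{2\varsigma_0}{1-\mu},\quad\alpha_k=\frac{4\varsigma_k}{1-\mu}\ (k\ge1),\qquad\beta_1=\frac{\varsigma_0^2}2,\quad\beta_k=\varsigma_{k-1}^2\ (k\ge2).$$
This is the Chebyshev iteration. For $1\le k\le K-3$ it gives $P_k(\lambda)=T_k\bigl(\frac{1+\mu-2\lambda}{1-\mu}\bigr)/T_k(\lambda_0)$ and $B_k=1/(2T_k(\lambda_0)^2)$.

(ii) For $k=K-2$ and $k=K-1$, obtain $(\alpha_{k-1},\beta_k)$ by solving the second equation of (4.4) at $\lambda=\mu$ and $\lambda=1$, with the prescribed values
$$Q_{K-2}(\mu)=\frac2{2-\rho},\quad Q_{K-2}(1)=\frac2{2+\rho},\quad Q_{K-1}(\mu)=\frac{p_K}{1+\mu\alpha(\xi_K)p_K},\quad Q_{K-1}(1)=\frac{w_K}{z_K}.$$

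(iii) For $k\ge K$, put $\alpha_{k-1}=\alpha(\xi_k)$, and let $\beta_k$ be the last coordinate of $\xi_{k+1}$.

Let $S_k(\lambda)$ be the $2\times2$ matrix that maps $(v_k,v_{k-1})$ to $(v_{k+1},v_k)$ in (3.1) when $A$ is the scalar $\lambda$.

**Lemma 4.3.** *There is a constant $C_0$ such that, with $\Gamma=K^{-C_0}\le1/20$, $\theta=1-\Gamma$ and $Z=\sqrt2\,\theta$, the following hold whenever $\Delta\le\Gamma^2$.*

*(a) We have $c\le\alpha_k\le C$, $c/K\le\beta_k\le C$ for $k\ge1$, and $\alpha_0\le\alpha_1$. For $k\le K$, we have $P_k(\mu)\ge cq^K$, and both $P_k(\mu)/\sqrt{B_k}$ and $(-1)^kP_k(1)/\sqrt{B_k}$ lie between $K^{-O(1)}$ and $K^{O(1)}$.*

*(b) Every $J_n$ has spectrum in $[\mu+2\Gamma,1-2\Gamma]$.*

*(c) For $\lambda\in[\mu+\Gamma,1-\Gamma]$ and $j<k$,*
$$\|S_{k-1}(\lambda)\cdots S_j(\lambda)\|\le K^{O(1)}Z^{(k-K)_+-(j-K)_+}.$$

*Proof.* (a) Write $q=e^{-\vartheta}$. Then $1/\varsigma_k=\cosh\vartheta+\sinh\vartheta\tanh k\vartheta$, so $q\le\varsigma_k<1$ and $\alpha_0\le\alpha_1$. Put $\varsigma=\varsigma_{K-3}$ and $\bar\alpha=4\varsigma/(1-\mu)$. The same formula gives
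$$\mu\le1-\varsigma\le\min\{CK\mu,\,2\sqrt\mu\}.$$
Continuing the Chebyshev iteration for one more step shows that
$$Q_{K-3}(\mu)=\frac{1-\varsigma}{\bar\alpha\mu},\qquad Q_{K-3}(1)=\frac{1+\varsigma}{\bar\alpha}.$$
The first system in (ii) therefore has the solution
$$\beta_{K-2}=\frac{\rho}{2-\rho+\mu(2+\rho)}\cdot\frac{2\bar\alpha\mu\varsigma}{1-\varsigma^2}\in[c/K,C],\qquad\alpha_{K-3}=\frac{\bar\alpha}{1+\varsigma}+\frac{2+\rho}\rho\beta_{K-2}.$$
The ratio $P_{K-2}/P_{K-3}$ equals $1-O(\sqrt\mu)$ at $\lambda=\mu$. At $\lambda=1$ it equals $-\beta_{K-2}(2+\rho)(1+\varsigma)/(\rho\bar\alpha)$.

When $\xi_K=\xi_*$, the second system has determinant of modulus at least $1$ and solution $(\alpha_*,\beta_*)$. In general its solution is thus $(\alpha_*,\beta_*)+O(\Delta)$, and the next two ratios $P_k/P_{k-1}$ are $\pm\rho+O(\Delta)$. Finally, for $1\le k\le K-3$ both normalized values in (a) equal $\sqrt2$, and $P_k(\mu)\ge q^k$. This proves (a).

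(b) First let $\Delta=0$, and put $\psi_k=P_k(\mu)/\sqrt{B_k}$. For $k\ge K$ we have $\psi_{k+1}/\psi_k=\rho/\sqrt{\beta_*}=\sqrt2$. So $\psi_k$ equals $2^{(k-K)_+/2}$ up to factors $K^{\pm O(1)}$. Since $\psi$ solves (3.1) at $\lambda=\mu$, every $h\in R^n$, extended by zeros, satisfies
$$h^T(J_n-\mu I)h=\sum_{k\ge1}W_k^2,\qquad W_k=\sqrt{a_k\psi_{k-1}\psi_k}\Bigl(\frac{h_k}{\psi_k}-\frac{h_{k-1}}{\psi_{k-1}}\Bigr).$$
Conversely, $h_j=-\sum_{k>j}\psi_j(a_k\psi_{k-1}\psi_k)^{-1/2}W_k$. The row and column sums of this kernel are at most $K^{O(1)}$, so $\|h\|\le K^{O(1)}\|W\|$.

The same argument applies to $I-J_n$ after alternating signs, with $\psi_k=(-1)^kP_k(1)/\sqrt{B_k}$. For a suitable $C_0$, the spectrum therefore lies in $[\mu+3\Gamma,1-3\Gamma]$. For general $\Delta$, the matrix changes in norm by $O(\Delta)\le\Gamma$.

(c) For $2\le k\le K-4$, (3.1) is the Chebyshev recurrence at a point of $[-1,1]$. Products of these matrices have norm $O(K)$. The four matrices with $k=0,1,K-3,K-2$ have norm $K^{O(1)}$.

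Let $S_*$ correspond to the constant coefficients $\alpha_*,\beta_*$. Then $\sum_{k\ge K-1}\|S_k-S_*\|=O(\Delta)$. The matrix $S_*$ has determinant $1$. Its trace is affine in $\lambda$, with values $3/\sqrt2$ at $\mu$ and $-3/\sqrt2$ at $1$. On the stated interval its spectral radius is therefore at most $\max\{1,\sqrt2-4\Gamma\}\le Z$.

It follows that $\|S_*^i\|\le CZ^i$. Indeed, if the radius is at most $1.2$, then $\|S_*^i\|\le C(i+1)1.2^i$ while $Z>1.3$. Otherwise the two eigenvalues are uniformly separated. The discrete Gronwall inequality extends the bound to the summably perturbed products. □

**Theorem 4.4.** *There are constants $c,C>0$ such that, for every $\kappa\ge C$ and every integer $K\ge C$, there is a strictly convex quadratic on $R^{2K+2}$ with condition number $\kappa$, and an infinite run of the modified method from $d_0=-g_0$, with the following properties.*

*(a) The first stepsize is $1+\epsilon_0$ times the exact one, where $0<\epsilon_0\le2^{-K}$. All other line searches are exact, and no restart occurs.*

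*(b) $F_{k+1}/F_k\to\rho^2$, and*
$$\frac{F_k}{F_0}\ge\frac{c}{1+K^C/\kappa}\;q^{2K}\rho^{2k}\qquad(k\ge0).\tag{4.5}$$

*Proof.* Put $\tau=K^{-C_1}$. In Steps 1–4, the exponents $O(1)$ are independent of $C_1$. We first fix $C_1$ large, and then take $K$ so large that $Z^{-K}\le\tau^{3/4}$.

The unknowns are numbers $s_0,\dots,s_{K-2}$ and $t_1,\dots,t_{K-1}$, and states $\xi_k$ for $k\ge K$. They range over the set $\mathcal K$ defined by
$$|s_k|\le\tau^{3/4},\qquad|t_k|\le\tau^{3/4},\qquad\|\xi_k-\xi_*\|\le\tau^{1/4}\theta^{k-K}.\tag{4.6}$$
All other $s_k,t_k$ are zero. The set $\mathcal K$ is convex and compact in the product topology. On it, $\Delta\le\tau^{1/4}/\Gamma\le\Gamma^2$, so Lemma 4.3 applies.

To each point of $\mathcal K$ we attach the coefficients (i)–(iii), a matrix $A=\tilde J\oplus A^{\rm P}$, and a vector $g_0$. Superscripts J and P denote the contributions of the two blocks.

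*Step 1: the tridiagonal block.* Let $\tilde J$ have order $2K$, off-diagonal entries $-\tilde a_k$ and diagonal entries $\tilde b_k$, where $\tilde a_0=0$ and
$$\tilde a_k=a_k\frac{1+s_k}{1+s_{k-1}},\qquad\tilde b_k=b_k+\frac{\tilde a_kt_k-a_{k+1}t_{k+1}}{1+s_k}.$$
Then $\|\tilde J-J_{2K}\|\le C\tau^{3/4}$, so $\tilde J$ has spectrum in $[\mu+\Gamma,1-\Gamma]$. Hence $A$ has condition number exactly $\kappa$.

Take $g_0^{\rm J}=(1+s_0)e_0$. Induction in (3.1) shows that $v_k^{\rm J}$ is supported on the coordinates of index at most $k$. Its $e_k$ coefficient is $1+s_k$ for $k<2K$, and its $e_{k-1}$ coefficient is $t_k$ for $k\le2K$. Put $e_k=0$ for $k\ge2K$, and let $r_k=v_k^{\rm J}-e_k$. Then
$$H_k^{\rm J}=\mathbf 1_{k<2K}+2s_k+\|r_k\|^2,\qquad G_k^{\rm J}=t_k+r_k^Tr_{k-1}.\tag{4.7}$$

We have $r_0=s_0e_0$ and
$$a_{k+1}r_{k+1}-(b_kI-\tilde J)r_k+a_kr_{k-1}=\begin{cases}(J_{2K}-\tilde J)e_k,&k<2K,\\-a_{2K}e_{2K-1},&k=2K,\\0,&k>2K.\end{cases}$$
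Diagonalize $\tilde J$ and apply Lemma 4.3(c) to each source term. For the term at $k=2K$, use $Z^{-K}\le\tau^{3/4}$. This gives
$$\|r_k\|\le K^{O(1)}\tau^{3/4}Z^{(k-K)_+}.\tag{4.8}$$

*Step 2: the planar block.* Put $X_K=\sqrt{\tau B_K}$, and choose $g_0^{\rm P}$ so that $g_K^{\rm P}=X_K(1,(-1)^Ky_K)$. By (ii) and (iii), the planar vectors at step $K$ are those represented by $\xi_K$, up to the scale $X_K$ and a reflection. Lemma 4.3(a) gives
$$\|v_k^{\rm P}\|^2\le K^{O(1)}\tau\qquad(k\le K).\tag{4.9}$$
Also, $G_K^{\rm P}=\tau\sqrt{\beta_K}\,(1+\mu\alpha(\xi_K)p_K-y_Kz_K)$, which is close to $-\sqrt2\,\tau$. By (4.7) and (4.8),
$$-2\tau\le G_K\le-\tau.\tag{4.10}$$

For $k>K$, define $X_k=X_{k-1}/(1+\mu\alpha(\xi_k)p_k)$. Since $\Delta$ is small,
$$X_k\asymp X_K\rho^{k-K},\qquad X_k^2/B_k\asymp\tau2^{k-K}.\tag{4.11}$$
For $k\ge K$, define the forcing
$$\varphi_k=\frac{B_k}{X_k^2}\Bigl(H_k^{\rm J}-H_{k-1}^{\rm J}+\frac{G_k^{\rm J}}{\sqrt{\beta_k}},\ \ 2a_kG_k^{\rm J}-a_{k+1}G_{k+1}^{\rm J}\Bigr).$$
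All the $s_j$ and $t_j$ that enter this expression through (4.7) vanish. The indicator contributes only at $k=2K$, where $1\le\tau^{3/2}Z^{2K}$. Hence (4.8) and (4.11) yield
$$\|\varphi_k\|\le K^{O(1)}\tau^{1/2}\theta^{2(k-K)}.\tag{4.12}$$

*Step 3: a fixed point.* We update the states by the Lyapunov–Perron formula
$$\hat\xi_k=\xi_*+\sum_{j\ge K}\mathcal G_{k-j-1}\bigl[\Phi(\xi_j,\varphi_j)-\xi_*-L(\xi_j-\xi_*)\bigr].\tag{4.13}$$
The bracket is $O(\|\xi_j-\xi_*\|^2+\|\varphi_j\|)$. Since $\theta\ge0.95$, Lemma 4.2 gives
$$\|\hat\xi_k-\xi_*\|\le K^{O(1)}\tau^{1/2}\theta^{k-K}.$$

Next put $\hat H_{K-1}=H_{K-1}$ and, for $1\le k\le K-1$,
$$\hat G_k=\frac{\chi_ka_K}{\chi_Ka_k}G_K,\qquad\hat H_{k-1}=\hat H_k+\frac{\iota_k\hat G_k}{\sqrt{\beta_k}}.$$
We update the remaining unknowns by
$$\hat t_k=\hat G_k-G_k^{\rm P}-r_k^Tr_{k-1},\qquad\hat s_k=\tfrac12\bigl(\hat H_k-1-H_k^{\rm P}-\|r_k\|^2\bigr).$$
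By (4.7)–(4.10) and $s_{K-1}=0$, these are at most $K^{O(1)}\tau$ in modulus.

For large $C_1$, the update therefore maps $\mathcal K$ into itself. It is continuous, because each $\hat s_k$, $\hat t_k$ and $\varphi_k$ depends continuously on finitely many unknowns, and (4.13) converges uniformly. By the Schauder–Tychonoff theorem, it has a fixed point.

*Step 4: the fixed point is a run.* At the fixed point, (4.13) implies $\xi_{k+1}=\Phi(\xi_k,\varphi_k)$. By (iii) and induction, the planar vectors at every step $k\ge K$ are represented by $\xi_k$ with scale $X_k$. Equations (4.3) and the definition of $\varphi_k$ then say precisely that
$$H_{k-1}=H_k+G_k/\sqrt{\beta_k},\qquad a_{k+1}G_{k+1}=2a_kG_k\qquad(k\ge K).$$
For $k<K$, (4.7) gives $H_k=\hat H_k$ and $G_k=\hat G_k$. Thus (4.1) holds for all $k$, and $G_1<0$ by (4.10). Lemma 4.1 applies. The relative error in the first stepsize is
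$$\epsilon_0=\frac{\ell_1}{\gamma_0}=\frac{\alpha_0a_K|G_K|}{\chi_KH_0}\le C\tau2^{-K}\le2^{-K}.$$
This proves (a).

*Step 5: the rate.* For every $k\ge0$, let $X_k$ denote the first coordinate of $g_k^{\rm P}$. Then $F_k\ge\kappa X_k^2$. Lemma 4.3(a) and (4.11) give
$$X_k\ge cX_0q^K\rho^k,\qquad X_0^2=\frac{\tau B_K}{P_K(\mu)^2}\ge\tau K^{-O(1)}.$$
Since $\tilde J\succeq\Gamma I$, (4.9) gives $F_0\le\kappa X_0^2+K^{O(1)}$. This proves (4.5). Finally, (4.8) and (4.11) show that $F_k=X_k^2(\kappa+y_k^2+o(1))$ as $k\to\infty$. Since $\xi_k\to\xi_*$, we obtain $F_{k+1}/F_k\to\rho^2$. □

For example, take $K=\lfloor\kappa^{c_0}\rfloor$ with a small constant $c_0>0$. A single relative error of at most $2^{-K}$ then gives
$$F_k\ge cF_0e^{-13k/\kappa}\quad\text{for all }k.$$
With an exact first step, the same method on the same problem is the linear conjugate gradient method, and it terminates within $2K+2$ iterations.

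**Theorem 4.5.** *Fix $0<\varepsilon<1$. There is a constant $C_\varepsilon$, depending only on $\varepsilon$ and $\nu$, with the following property. Let $\kappa\ge C_\varepsilon$, $0<\eta\le\kappa^{-C_\varepsilon}$ and $N=\frac14\sqrt\kappa\ln(1/\eta)$. Consider the modified method under Assumption Q and (1.3), with $\sigma\le1/3$.*

*(a) If $\sigma\le2^{-(1+\varepsilon)N}$, then every run reaches $F_k\le\eta F_0$ within $(1+\varepsilon)N$ iterations.*

*(b) If $\sigma\ge2^{-(1-\varepsilon)N}$, then some run needs at least $\frac{\varepsilon}{26}\kappa\ln(1/\eta)$ iterations. Only its first line search is inexact.*

*Proof.* For large $C_\varepsilon$, the number $n$ in Theorem 3.2 is at most $(1+\varepsilon/2)N$, and $C\log_2(\kappa/\eta)\le\varepsilon N/2$. This gives (a).

For (b), apply Theorem 4.4 with $K=\lceil(1-\varepsilon)N\rceil$, so that $\epsilon_0\le\sigma$. On a quadratic, a step equal to $1+\epsilon$ times the exact one decreases $f$ by $\frac{1-\epsilon}2\alpha_k|g_k^Td_k|$. Since $\delta<\sigma\le1/3$, the run satisfies (1.3).

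We have $\ln(1/q)=2\kappa^{-1/2}(1+O(1/\kappa))$ and $\ln K\le\frac12\ln\kappa+\ln\ln(1/\eta)$. Hence, for large $C_\varepsilon$,
$$q^{2K}\ge\eta^{1-3\varepsilon/4},\qquad\frac c{1+K^C/\kappa}\ge\eta^{\varepsilon/4},\qquad\rho^2\ge e^{-13/\kappa}.$$
By (4.5), $F_k/F_0\ge\eta^{1-\varepsilon/2}e^{-13k/\kappa}$. This exceeds $\eta$ for $k<\frac\varepsilon{26}\kappa\ln(1/\eta)$. □

## 5. Conclusions

On strictly convex quadratics, the absolute value in (1.4) and (1.5) doubles an orthogonality error that the PRP formula removes in one exact step. For VPRP, and for MPRP with $m=0$, a worst-case guarantee of the Chebyshev rate at large $\kappa$ and high accuracy requires asymptotically one bit of line search accuracy per iteration, and that much suffices. For MPRP with $m>0$, no accuracy gives such a guarantee.

The doubling law holds for every strictly convex quadratic and every starting point. The slow runs, however, are specially constructed and converge to a saddle of the normalized iteration. We make no claim about the rate on typical problems.

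## References

[1] W. W. Hager and H. Zhang, "A survey of nonlinear conjugate gradient methods," *Pacific Journal of Optimization*, vol. 2, pp. 35–58, 2006.

[2] G. Yu, Y. Zhao, and Z. Wei, "A descent nonlinear conjugate gradient method for large-scale unconstrained optimization," *Applied Mathematics and Computation*, vol. 187, pp. 636–643, 2007.

[3] J.-K. Liu, L.-M. Zou, and X.-Q. Song, "Global convergence of a nonlinear conjugate gradient method," *Mathematical Problems in Engineering*, vol. 2011, Article ID 463087, 2011.

[4] M. J. D. Powell, "Restart procedures for the conjugate gradient method," *Mathematical Programming*, vol. 12, pp. 241–254, 1977.

[5] M. R. Hestenes and E. Stiefel, "Methods of conjugate gradients for solving linear systems," *Journal of Research of the National Bureau of Standards*, vol. 49, pp. 409–436, 1952.

[6] H. P. Crowder and P. Wolfe, "Linear convergence of the conjugate gradient method," *IBM Journal of Research and Development*, vol. 16, pp. 431–433, 1972.

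[7] M. J. D. Powell, "Some convergence properties of the conjugate gradient method," *Mathematical Programming*, vol. 11, pp. 42–49, 1976.

[8] C. C. Paige, "Accuracy and effectiveness of the Lanczos algorithm for the symmetric eigenproblem," *Linear Algebra and Its Applications*, vol. 34, pp. 235–258, 1980.

[9] A. Greenbaum, "Behavior of slightly perturbed Lanczos and conjugate-gradient recurrences," *Linear Algebra and Its Applications*, vol. 113, pp. 7–63, 1989.

[10] A. Greenbaum, H. Liu, and T. Chen, "On the convergence rate of variants of the conjugate gradient algorithm in finite precision arithmetic," arXiv:1905.05874.

[11] S. Das Gupta, R. M. Freund, X. A. Sun, and A. Taylor, "Nonlinear conjugate gradient methods: worst-case convergence rates via computer-assisted analyses," arXiv:2301.01530.
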